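\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Met}{\mathbf{Met}}
\newcommand{\Covf}{\mathbf{Cov}_{f\ell}}
\newcommand{\f}{\mathbf{F}}
\newcommand{\ml}{\mathbf{ML}}
\newcommand{\slc}{\mathbf{SL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[A One-Map Proof of the Linkage Bounds]{A One-Map Proof of the Linkage Bounds\\for Overlapping Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Culbertson, Guralnik, Hansen and Stiller showed that every non-trivial overlapping clustering functor lies between maximal linkage and single linkage. We prove this with a single application of functoriality. The scale of the functor is read off from the cuts that its clusters cross. The single-linkage bound then holds by definition, and one map gives the maximal-linkage bound. No preliminary study of the threshold is needed, and there are no exceptional cases.
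\end{abstract}

\maketitle

\section{Introduction}
A clustering method should respond predictably when its input is modified. Axiomatic study of this requirement goes back at least to Jardine and Sibson \cite{js}, who allowed clusters to overlap. For partitions, Kleinberg \cite{kleinberg} showed that three plausible axioms are incompatible. Carlsson and M\'emoli asked instead for functoriality under non-expansive maps, and characterized single linkage by this property together with its values on two-point spaces \cite[Theorem~6.4]{cm}.

Once overlaps are permitted there are many more functors. The main theorem of Culbertson, Guralnik, Hansen and Stiller \cite[Theorem~8]{cghs} confines each non-trivial one between maximal linkage and single linkage at a common scale. Shiebler \cite{shiebler} adapted the theorem to hierarchical methods. Related two-sided bounds were found for asymmetric networks by Carlsson, M\'emoli, Ribeiro and Segarra \cite{cmrs}, and for directed graphs by M\'emoli and Pinto \cite[\S\S3--4]{mp}.

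The proof in \cite{cghs} is the simplest earlier one known to us. It appeals to functoriality three times. Maps \emph{between} two-point spaces produce a threshold, once the trivial functors are set aside and a convention is fixed at the endpoint. Maps \emph{from} a two-point space give one bound. Maps \emph{to} a two-point space, of diameter slightly above the threshold, give the other. The argument in \cite{mp} also uses separate maps for the two bounds.

This note defines the scale differently, so that the first and third appeals are no longer needed. The original proof is already short, and the saving is in the number of arguments and cases more than in the number of lines. The device of collapsing each side of a cut to a point is not ours: it occurs in \cite{cghs,mp}, and is used to describe single linkage in \cite[\S3.2]{cgs}. Our contribution is to define the scale by crossed cuts, after which a single collapse proves the whole theorem. No result from the literature is used in the proof.

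\section{Definitions}
We work in the setting of \cite{cghs}. A \emph{space} is a non-empty finite metric space, in which distinct points may be at distance zero. A map $f$ of spaces is \emph{non-expansive} if $d(f(x),f(x'))\le d(x,x')$ for all $x,x'$. These spaces and maps form the category $\Met$. The members of a cover are called \emph{clusters}. We write $\mathcal C\preceq\mathcal D$, and say that $\mathcal C$ \emph{refines} $\mathcal D$, if each cluster of $\mathcal C$ lies in a cluster of $\mathcal D$.

\begin{definition}
A \emph{flag cover} is a cover in which no cluster contains another, and in which a set lies in a cluster as soon as each pair of its points does. A \emph{clustering functor} $\f\colon\Met\to\Covf$ assigns to each space $X$ a flag cover $\f(X)$ of $X$, in such a way that every non-expansive map $X\to Y$ sends each cluster of $\f(X)$ into a cluster of $\f(Y)$.
\end{definition}

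\begin{definition}
An \emph{initial segment} is a set $I\subseteq[0,\infty)$ that contains $[0,t]$ whenever it contains $t$. Let $G_I(X)$ be the graph on $X$ joining distinct points whose distance lies in $I$. Its maximal cliques form the \emph{maximal-linkage} cover $\ml_I(X)$, and its connected components form the \emph{single-linkage} cover $\slc_I(X)$. For $I=[0,\delta]$ these are the usual covers $\ml_\delta(X)$ and $\slc_\delta(X)$.
\end{definition}

Let $\Lambda_t$ consist of two points at distance $t$. A clustering functor \emph{merges} $\Lambda_t$ if it puts both points in one cluster. It is \emph{non-trivial} if it merges some of these spaces but not all. It has \emph{clustering parameter} $\delta$ if it merges $\Lambda_t$ exactly when $t\le\delta$; including the endpoint is the standing convention of \cite{cghs}.

\begin{definition}
A \emph{cut} of a space is a partition into two non-empty sides. Its \emph{width} is the least distance between points on opposite sides. A set \emph{crosses} the cut if it meets both sides.
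\end{definition}

\section{Flat Clustering}

\subsection{Functors on $\Met$}
The last sentence of the following statement is the theorem of \cite{cghs}.

\begin{theorem}\label{thm:main}
For every clustering functor $\f$ there is an initial segment $I$ such that
\begin{equation}\label{eq:bounds}
\ml_I(X)\preceq\f(X)\preceq\slc_I(X)
\end{equation}
for all spaces $X$. Moreover, $t\in I$ if and only if $\f$ merges $\Lambda_t$. In particular, if $\f$ is non-trivial with clustering parameter $\delta$, then $\ml_\delta(X)\preceq\f(X)\preceq\slc_\delta(X)$ for all $X$.
\end{theorem}

\begin{proof}
Let $I$ be the initial segment of all $t\ge0$ such that, in some space, a cluster of $\f$ crosses a cut of width at least $t$.

If a cluster of $\f(X)$ crosses a cut, the width of that cut lies in $I$, so a closest pair across it is an edge of $G_I(X)$. No edge leaves a component, and hence no cluster does. Thus $\f(X)\preceq\slc_I(X)$.

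If $xx'$ is an edge of $G_I(X)$, then a cluster in some space $Z$ crosses a cut of width at least $d(x,x')$. Map $Z$ to $X$ by sending one side to $x$ and the other to $x'$. This map is non-expansive, since points with different images are at least $d(x,x')$ apart. It takes the cluster onto $\{x,x'\}$, so $x$ and $x'$ share a cluster of $\f(X)$. The flag condition now gives $\ml_I(X)\preceq\f(X)$.

Finally, for $X=\Lambda_t$ the two bounds coincide: they are a single cluster if $t\in I$, and two singletons otherwise.
\end{proof}

The existence of a threshold is part of the conclusion, because an initial segment is one of $\varnothing$, $[0,\infty)$, $[0,\delta]$ and $[0,\delta)$. The first two correspond to the trivial functors. The last is the endpoint case that \cite{cghs} leaves to the reader.

The three kinds of maps used in \cite{cghs} are the special cases of the map $Z\to X$ in which $Z$, $X$, or both have two points. Leaving both spaces arbitrary costs nothing in the verification, and it replaces three arguments by one.

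\begin{remark}
Besides its one use of functoriality, the proof uses the flag condition once and the existence of a closest pair once. Neither can be dropped. The edges and isolated vertices of $G_{[0,1]}(X)$ form a functorial cover with parameter $1$, but the lower bound fails for it on an equilateral triangle of side $1$. If infinite spaces are admitted, group two points together when, for every $\varepsilon>1$, they are joined by a finite chain with steps at most $\varepsilon$. This partition is functorial with parameter $1$, but the upper bound fails because $\{0\}\cup(1,2]\subset\mathbb R$ is a single cluster.
\end{remark}

\begin{remark}
If $\f(X)$ is a partition, the lower bound puts each edge of $G_I(X)$, and therefore each component, inside a block. Then $\f(X)=\slc_I(X)$, which recovers the uniqueness theorem of Carlsson and M\'emoli.
\end{remark}

\subsection{Functors on full subcategories}
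The proof of \eqref{eq:bounds} constructs no auxiliary space. It therefore applies to methods that are not defined on two-point spaces at all.

\begin{theorem}
Let $\f$ be a clustering functor defined only on a full subcategory $\mathbf M$ of $\Met$. Then there is an initial segment $I$ for which \eqref{eq:bounds} holds throughout $\mathbf M$. In particular, let $\mathcal C$ be a flag cover of one space $X$, and suppose that every non-expansive self-map of $X$ sends clusters into clusters. Then $\ml_I(X)\preceq\mathcal C\preceq\slc_I(X)$ for some initial segment $I$.
\end{theorem}

\begin{proof}
Read the first three paragraphs of the proof of Theorem~\ref{thm:main} with all spaces taken in $\mathbf M$. By fullness, the map $Z\to X$ is a morphism of $\mathbf M$. For the second assertion, let $X$ be the only object of $\mathbf M$.
\end{proof}

\section{Hierarchical Clustering}
The segment $I$ grows as the clusters grow. This yields hierarchical bounds of the kind obtained in \cite{shiebler}, without requiring any level to be non-trivial.

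\begin{theorem}
Let $(\f_r)_{r\ge0}$ be clustering functors with $\f_r(X)\preceq\f_s(X)$ for all $X$ and all $r\le s$. Then there are initial segments $I_r$, with $I_r\subseteq I_s$ for $r\le s$, such that $\ml_{I_r}(X)\preceq\f_r(X)\preceq\slc_{I_r}(X)$ for all $r$ and $X$.
\end{theorem}

\begin{proof}
Let $I_r$ be the segment defined for $\f_r$ in the proof of Theorem~\ref{thm:main}. If $r\le s$, a cut crossed by a cluster of $\f_r$ is also crossed by any cluster of $\f_s$ containing that cluster. Hence $I_r\subseteq I_s$.
\end{proof}

\end{document}
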